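# ON Q-MATRICES, CENTROIDS AND ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and von Randow showed that if the complementary cones of a linear complementarity problem cover $\mathbb R^n$, then the center of the unit ball is interior to the convex hull of the centroids of the sectors cut out by the cones. The converse fails for $n\ge3$. We obtain a necessary and sufficient condition in every dimension, with no nondegeneracy assumption, by imposing the centroid condition on all ellipsoids in which the origin is off center by a fixed, arbitrarily small, positive fraction of the radius. We also determine when the displacement can be dropped: the ellipsoids centered at the origin characterize the nondegenerate Q-matrices if and only if $n\le 3$.

## 1. Background.

This paper deals with the following question: Can centroids decide whether a linear complementarity problem is solvable for every right-hand side? For real $n\times n$ matrices $A$ and $B$, with $n\ge2$, the problem is

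$$Aw+Bz=q,\qquad w\ge0,\quad z\ge 0,\qquad \langle w,z\rangle=0 .$$

If it has a solution for every $q$, then $[A,B]$ is called a *Q-matrix*. The customary case is $[I,-M]$.

A matrix $C$ with columns $C_i\in\{A_i,B_i\}$ is *complementary*, and so is the cone $\operatorname{pos}C=\{Cx:x\ge0\}$. A vector is *covered* if it lies in a complementary cone. Thus $[A,B]$ is a Q-matrix exactly when every vector is covered. We call $[A,B]$ *nondegenerate* if all its complementary matrices are nonsingular.

Cottle and von Randow [2] intersected the full-dimensional complementary cones with the unit ball. They proved that, for a Q-matrix, the origin is interior to the convex hull of the centroids of these sectors. They proved the converse for nondegenerate $[A,B]$ with $n=2$, and disproved it for $n\geq3$ with a degenerate example of Watson. Their centroid inequality was later extended to spherically convex sets [3]. Characterizations of other kinds are known. They use homology [9] or triangulations [4], and for $n\le3$ they use finite test sets [5] or local covering conditions [6]. We know of no characterization by centroids beyond the plane.

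Let $\mathscr B$ be the unit ball and let $\mathscr E=p+T\mathscr B$ be an ellipsoid, with $T$ nonsingular. We call $\|T^{-1}p\|$ its *offset*. The offset is $0$ when $\mathscr E$ is centered at the origin, and less than $1$ when the origin is interior to $\mathscr E$. In the latter case put

$$X_{\mathscr E}[A,B]=\operatorname{conv}\{\text{centroid of }\mathscr E\cap\operatorname{pos}C:\ C\text{ complementary},\ \det C\ne0\}.$$

For a fixed $\rho\in[0,1)$ we study the condition

$$p\in\operatorname{int}X_{\mathscr E}[A,B]\quad\text{for every ellipsoid }\mathscr E=p+T\mathscr B\text{ of offset }\rho. \tag{$P_\rho$}$$

The condition in [2] is the single instance $\mathscr E=\mathscr B$. Our three theorems, together with the planar theorem of [2], give the following.

**Main result.** *Let $0\le\rho<1$. Condition $(P_\rho)$ characterizes the Q-matrices among the nondegenerate $[A,B]$ of order $n$ if and only if $\rho>0$ or $n\le3$. When $\rho>0$, it characterizes them among all $[A,B]$.*

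The case $\rho>0$ has a short proof (Section 3). Most of the work concerns $\rho=0$ (Sections 2 and 4). The criteria are geometric, and we do not claim that they yield an efficient algorithm.

Both the Q-property and $(P_\rho)$ are invariant under linear changes of coordinates. When $\rho=0$ it is convenient to use Gaussian measures. Let $\Sigma$ be positive definite, and let $G$ be a centered Gaussian vector with covariance $\Sigma$ and density $\varphi$. For a full-dimensional polyhedral cone $K$ set

$$m(K)=\int_Kx\,\varphi(x)\,dx,\qquad \Phi_K(d)=\langle\Sigma^{-1}d,m(K)\rangle=\frac{d}{ds}\Big|_{s=0}\Pr(G+sd\in K).$$

In polar coordinates one sees that $m(K)$ is a positive multiple of the centroid of $K\cap\Sigma^{1/2}\mathscr B$. By separation, a nondegenerate $[A,B]$ therefore satisfies $(P_0)$ if and only if

$$\text{for every }\Sigma\text{ and every }d\ne0,\text{ some complementary cone }K\text{ has }\Phi_K(d)>0. \tag{1}$$

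The divergence theorem gives

$$\Phi_K(d)=\sum_F\langle n_F,d\rangle\,w_F,\qquad w_F=\int_F\varphi>0, \tag{2}$$

where $F$ runs over the facets of $K$ and $n_F$ is the inner unit normal. In particular, for simplicial $K$,

$$0\neq d\in K\ \Longrightarrow\ \Phi_K(d)>0. \tag{3}$$

This is the centroid inequality of [2].

## 2. Proof of the centered criterion for the case $n=3$.

**Theorem 1.** *If $A$ and $B$ are $3\times3$ and $[A,B]$ is nondegenerate, then $[A,B]$ is a Q-matrix if and only if $(P_0)$ holds.*

*Proof.* Necessity follows from (1) and (3). Suppose that $[A,B]$ is not a Q-matrix. We shall find a $\Sigma$ for which all eight vectors $m(K)$ lie in one open half-space.

Label the complementary matrices by words, so that $ABA$ means $[A_1,B_2,A_3]$. The words are the vertices of a cube. An edge in direction $i$ involves four columns, namely $A_i$, $B_i$ and one $C_j$ for each $j\ne i$. Call the edge *balanced* if these columns satisfy a nontrivial linear relation with nonnegative coefficients. By nondegeneracy, the coefficients of $A_i$ and $B_i$ are then positive.

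**Case 1.** *Some direction, say direction 1, has no balanced edge.* If $B_1$ is a multiple of $A_1$, it is a positive multiple. Every cone then contains $A_1$, and (3) finishes the proof.

Otherwise choose coordinates with $A_1=e_1$ and $B_1=e_2$, and let $\Pi$ be the plane they span. For a complementary cone $K$, the section $K\cap\Pi$ contains $e_1$ or $e_2$, and contains no nonzero point of $-\operatorname{pos}\{e_1,e_2\}$. Its polar angles thus form a closed subinterval of $(-\pi/2,\pi)$ containing $0$ or $\pi/2$. Hence its bisector makes an acute angle with $e_1+e_2$.

Take $\Sigma=\operatorname{diag}(1,1,\varepsilon^2)$. Let $V=\operatorname{span}(K\cap\Pi)$ and $K'=(K+V)\cap V^\perp$. The polyhedral cone $K'$ has full dimension in $V^\perp$ and meets $\Pi$ only at $0$, so $\|w\|\le k|w_3|$ on $K'$ for some $k$. Substitute $x=u+\varepsilon w$ with $u\in V$ and $w\in V^\perp$. The density of $G$ conditioned on $K$ becomes proportional to

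$$\mathbf 1_K(u+\varepsilon w)\exp\!\big(-\tfrac12(\|u\|^2+\varepsilon^2w_1^2+\varepsilon^2w_2^2+w_3^2)\big).$$

The indicator is at most $\mathbf 1_{K'}(w)$, and it tends almost everywhere to $\mathbf 1_{K\cap\Pi}(u)\mathbf 1_{K'}(w)$ as $\varepsilon\to0$. By dominated convergence, the conditional mean tends to a nonzero vector on the bisector of $K\cap\Pi$. So for small $\varepsilon$ we have $\langle e_1+e_2,m(K)\rangle>0$ for every $K$.

**Case 2.** *Every direction has a balanced edge.* Give $C$ the sign of $(-1)^k\det C$, where $k$ is the number of letters $B$ in its word. The two ends of a balanced edge have the same sign. We use the standard degree theorem [1, Section 6.1]: for nondegenerate $[A,B]$, the sum of the signs of the cones containing $q$ is the same for all $q$ lying on no cone's boundary. Since an uncovered vector exists, this sum is $0$.

The cones containing $-A_i$ are exactly the $B_i$-ends of the balanced edges in direction $i$. Apply the degree theorem at a generic point of one such cone, close to $-A_i$. It shows that each direction has balanced edges of both signs.

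Three edges of different directions contain no cycle, so they involve at least four vertices. Hence each sign class has exactly four vertices, joined by three balanced edges into a star or a path. No further cube edge joins two of these vertices, because a 4-cycle of the cube uses only two directions.

A star is impossible. If its center is relabeled $AAA$, then $-B_i\in\operatorname{pos}A$ for all $i$. An interior point of $\operatorname{pos}A$ then lies in no other complementary cone, and the degree is $\pm1$.

After relabeling, and reflecting space if necessary, the two sign classes are therefore the paths

$$+:\ ABA,\ AAA,\ BAA,\ BAB;\qquad\qquad -:\ AAB,\ ABB,\ BBB,\ BBA. \tag{4}$$

The balanced edges are precisely ${*}AA$, ${*}BB$, $A{*}A$, $A{*}B$, $BA{*}$ and $BB{*}$. If $C_j$ has coefficient zero in the relation of a balanced edge, then switching $C_j$ gives another balanced edge. It follows that all coefficients are positive for the first two edges in this list. Likewise the coefficient of $A_1$ is positive for the next two, and that of $B_1$ for the last two.

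By (4), $\det[A_1,A_2,C_3]>0$ and $\det[B_1,C_2,A_3]<0$ for both choices of $C_3$ and of $C_2$. Eliminating $A_1$ and $B_1$ by the last four relations gives

$$\det[A_2,B_2,C_3]>0,\qquad \det[B_3,C_2,A_3]>0 .$$

So $h(x)=\det[A_2,B_2,x]+\det[B_3,x,A_3]$ is positive on $A_2,B_2,A_3,B_3$. By the same relations it is positive on $a=-A_1$ and $b=-B_1$. Scale these six vectors into the plane $h=1$.

The first two relations say that the open segments $A_2A_3$ and $B_2B_3$ meet the open segment $ab$. By nondegeneracy, $a\ne b$ and the crossings are transversal. Since $\det[A_1,A_2,A_3]>0>\det[A_1,B_2,B_3]$, the two segments cross in opposite directions. Thus $A_2,B_3$ lie on one side of the line $ab$, and $B_2,A_3$ lie on the other.

Choose affine coordinates $(\xi,\eta)$ in the plane so that this line is $\xi=0$. For $p\in\{A_2,B_2\}$ and $r\in\{A_3,B_3\}$ let

$$f_{pr}(\eta)=\|(0,\eta)-p\|+\|(0,\eta)-r\| .$$

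By the classical reflection principle, this strictly convex function is least at

$$\eta_{pr}=\frac{\eta_p/|\xi_p|+\eta_r/|\xi_r|}{1/|\xi_p|+1/|\xi_r|}.$$

For the two crossing pairs this is the crossing point, which lies strictly between $a$ and $b$. The shear $\eta\mapsto\eta+s\xi$ fixes the line and moves the other two values $\eta_{pr}$ linearly in opposite directions. Choose $s$ to make those two values equal. Their common value is then the weighted mean over all four points, which is a convex combination of the two crossing values.

In the sheared coordinates all four minimizers therefore lie strictly between $a$ and $b$. Put the origin at the midpoint of $ab$. For $c\in\{a,b\}$ and all four pairs $p,r$ we get

$$\langle c,u\rangle=-\eta_c f_{pr}'(\eta_c)<0,\qquad\text{where }u=\frac{p-c}{\|p-c\|}+\frac{r-c}{\|r-c\|}. \tag{5}$$

Finally, take linear coordinates on $\mathbb R^3$ in which a point $p$ of the plane becomes $\hat p=(\varepsilon p,1)$, and let $\Sigma=I$. The complementary cones are $K=\operatorname{pos}\{-\hat c,\hat p,\hat r\}$. As in [2], we complete $K$ to a wedge:

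$$W=K\cup\operatorname{pos}\{\hat c,\hat p,\hat r\}=\mathbb R\hat c+\operatorname{pos}\{(p-c,0),(r-c,0)\}.$$

The added cone has solid angle $O(\varepsilon^2)$, so $m(K)=m(W)+O(\varepsilon^2)$. By symmetry $m(W)\perp\hat c$. Also $m(W)\to k(u,0)$ as $\varepsilon\to0$, with $k>0$. The third coordinate of $m(K)$ is consequently $-\varepsilon k\langle c,u\rangle+o(\varepsilon)$. By (5), it is positive for all eight cones when $\varepsilon$ is small. $\square$

## 3. Proof of the off-center criterion in the general case.

The centroid inequality does not require the apex of the cone to be at the center of the ball.

**Lemma 1.** *Let $K$ be a pointed closed convex cone of dimension $n$, and let $\|p\|<1$. If $\bar x$ is the centroid of $K\cap(p+\mathscr B)$, then $\langle d,\bar x-p\rangle>0$ for every nonzero $d\in K$.*

*Proof.* On each chord of $p+\mathscr B$ in the direction $d$, the function $\langle d,x-p\rangle$ is increasing and has integral $0$. Since $K+\mathbb R_+d\subseteq K$, the cone meets the chord in a terminal segment. The integral over that segment is nonnegative. It is positive if both the segment and the rest of the chord have positive length.

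Choose $\delta>0$ with $-\delta d$ interior to the ball. By pointedness, $-\delta d\notin K$. For every $x\in\operatorname{int}K$ near $0$, both $x$ and $x-\delta d$ are interior to the ball, and $x-\delta d\notin K$. The chords through such points have positive measure, and Fubini's theorem completes the proof. $\square$

**Theorem 2.** *Fix $0<\rho<1$. For arbitrary real $n\times n$ matrices $A$ and $B$, $[A,B]$ is a Q-matrix if and only if $(P_\rho)$ holds.*

*Proof.* Let $[A,B]$ be a Q-matrix. Its full-dimensional complementary cones have a closed, dense union, so they cover $\mathbb R^n$. After a linear change of coordinates, a given ellipsoid is $p+\mathscr B$. By Lemma 1, for each $d\ne0$ some centroid satisfies $\langle d,\bar x-p\rangle>0$. Hence $p\in\operatorname{int}X_{\mathscr E}[A,B]$.

Conversely, let $d$ be an uncovered unit vector. The covered set is a closed cone, so there is a $k>0$ with

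$$\langle d,x\rangle\le k\,\|x-\langle d,x\rangle d\|\qquad\text{for every covered }x .$$

Take $R>k/\rho$. Let $\mathscr E$ have center $p=\rho Rd$, semi-axis $R$ along $d$, and all other semi-axes equal to $1$. Its offset is $\rho$. Every covered point of $\mathscr E$ has $\langle d,x\rangle\le k<\langle d,p\rangle$. So $p\notin X_{\mathscr E}[A,B]$. $\square$

## 4. Disproof of the centered criterion for $n\ge4$.

Kelly and Watson [7] found that a nondegenerate Q-matrix of order 4 can be a limit of matrices that are not Q-matrices (see also [8]). We use the same phenomenon. For a single ellipsoid, continuity would then give a counterexample, as in [2]. The family of centered ellipsoids is not compact, however, even up to scale, and Theorem 2 shows that a small hole can always be detected by slightly displaced ones. We therefore need estimates that are uniform in $\Sigma$.

In coordinates $(x,y,z,t)$ define

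$$\begin{aligned}
A_1&=(-9,-33,-1,-10), & B_1&=(9,33,-1,-10),\\
A_2&=(1,0,0,1), & B_2&=(0,1,\varepsilon,1),\\
A_3&=(-1,0,0,1), & B_3&=(0,-1,\varepsilon,1),\\
A_4&=(3,36,1,0), & B_4&=(-3,-36,1,0).
\end{aligned} \tag{6}$$

The four cones with generators $A_2,A_3$ are the *floor cones*, and the four with generators $B_2,B_3$ are the *ceiling cones*. At $\varepsilon=0$ each of these contains $e=(0,0,0,1)=\frac12(C_2+C_3)$. Its two facets containing both $C_2$ and $C_3$ are *side facets*, and the other two are *end facets*.

A *block* is one of the following:

- a single floor or ceiling cone;
- the union of the two floor cones with a given $C_1$;
- the union of the two ceiling cones with a given $C_4$.

For small $\varepsilon$, the two cones of such a union lie on opposite sides of their common facet (see the Appendix). So the boundary of any block consists of two side facets and the end facets of its cones. Formula (2) holds for a block, summed over these boundary facets.

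The elementary facts we need about (6) are collected in a lemma, which is proved in the Appendix.

**Lemma 2.**

(a) *For small $\varepsilon\geq0$, (6) is nondegenerate, and for small $\varepsilon>0$ it is not a Q-matrix. If $\varepsilon\to0$, any corresponding sequence of uncovered unit vectors tends to $e$.*

(b) *Let $\varepsilon=0$. For a floor or ceiling cone $K$, let $T_K$ be the open cone of all $u\in\mathbb R^3$ such that $(\delta u,1)\in\operatorname{int}K$ for all small $\delta>0$. The eight cones $T_K$ cover $\mathbb R^3\setminus\{0\}$.*

(c) *Let $U$ be the union of the two ceiling cones with $C_4=A_4$. For small $\varepsilon$, some linear form is positive on $U\setminus\{0\}$, and each of the two boundary side facets $F$ has $\langle n_F,\cdot\rangle\le0$ on the other. At $\varepsilon=0$ these two facets lie in the hyperplanes $x=\pm9z$.*

(d) *Let $\varepsilon=0$, and let $v\notin\mathbb Re$ satisfy $|x|=9|z|$. After possibly replacing $v$ by $-v$, there is a block $U$ with $v\notin U$ and $\langle n_F,v\rangle>0$ for both of its boundary side facets $F$.*

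**Theorem 3.** *For every $n\ge4$ there is a nondegenerate $[A,B]$ that satisfies $(P_0)$ and is not a Q-matrix. For $n=4$ one may take (6) with any sufficiently small $\varepsilon>0$.*

*Proof.* Let $n=4$ and suppose the assertion is false. By (1) there are sequences $\varepsilon\downarrow0$, $\Sigma$ and $d$, with $\|\Sigma\|=\|d\|=1$, such that

$$\Phi_K(d)\le0\quad\text{for every complementary cone }K. \tag{7}$$

Here $\|\Sigma\|$ is the operator norm. We suppress the sequence index and pass to subsequences freely. By (3), $d$ is uncovered, so $d\to e$ by Lemma 2(a).

It follows that $\langle n_F,d\rangle$ tends to $0$ for side facets and to a positive limit for end facets. Hence, by (2), we contradict (7) if we find a block whose two boundary side facets $F$ satisfy

$$w_F=O\Big(\sum_{F'}w_{F'}\Big), \tag{8}$$

where $F'$ runs over the end facets of the block.

We may assume that $\Sigma$ converges. If its limit is not $ee^{\mathsf T}$, there are unit eigenvectors $v$ of $\Sigma$, with eigenvalues $\lambda$ bounded away from $0$, such that $v\to v_0\notin\mathbb Re$. This leads to three cases.

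**Case 1.** *$v_0$ has $|x|\ne9|z|$.* We use a Crofton-type argument on the block $U$ of Lemma 2(c). For a facet $F$ let $\sigma_F^2=\langle n_F,\Sigma n_F\rangle\le1$. Then $\sqrt{2\pi}\,\sigma_Fw_F$ is the conditional probability that $G\in F$, given $G\in\operatorname{span}F$.

Let $L$ be the plane spanned by two independent copies of $G$. In coordinates where $\Sigma=I$, the line $L\cap\operatorname{span}F$ is uniformly distributed in $\operatorname{span}F$. Therefore

$$\Pr(L\cap F\ne\{0\})=2\sqrt{2\pi}\,\sigma_Fw_F. \tag{9}$$

Cut $U$ by the affine hyperplane on which the form of Lemma 2(c) equals $1$. The section is compact, and $L$ almost surely meets this hyperplane in a line. Suppose the line crosses a boundary side facet $F$ transversally at a relative interior point. Follow it in the direction of increasing $\langle n_F,\cdot\rangle$. It enters $U$, and must leave at a point where $\langle n_F,\cdot\rangle>0$. That point lies on neither boundary side facet, so it lies on an end facet.

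Thus (9) gives $\sigma_Fw_F\le\sum_{F'}\sigma_{F'}w_{F'}\le\sum_{F'}w_{F'}$. In the present case $\sigma_F^2\ge\lambda\langle n_F,v\rangle^2$ is bounded away from $0$, and (8) follows.

**Case 2.** *$v_0$ has $|x|=9|z|$.* Choose the sign of $v$ and the block $U$ by applying Lemma 2(d) to $v_0$. At $\varepsilon=0$ the block does not contain $-v_0$ either, since each of its cones lies on the inner side of a boundary side facet. Let $P$ be the orthogonal projection onto $v^\perp$. By compactness there is a constant $k$ such that, eventually,

$$Y+sv\in U,\quad Y\perp v\quad\Longrightarrow\quad s^2\le k\|Y\|^2\le k\langle Y,\Sigma^{-1}Y\rangle. \tag{10}$$

Let $\mu$ be the distribution of $PG$. For a facet $F$ not parallel to $v$, write its points as $Y+s(Y)v$. Then

$$\sqrt{2\pi\lambda}\,|\langle n_F,v\rangle|\,w_F=\int_{PF}e^{-s(Y)^2/2\lambda}\,d\mu(Y).$$

The integral is at most $\mu(PF)$. By (10) and a dilation of the cone $PF$, it is at least $(1+k/\lambda)^{-3/2}\mu(PF)$.

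A line in the direction $v$ can cross a boundary side facet only inward. Hence almost every such line that meets $U$ finally leaves it through an end facet. So $\mu(PF)\le\sum_{F'}\mu(PF')$ for each boundary side facet $F$. Since $\langle n_F,v\rangle$ is bounded away from $0$, (8) follows.

**Case 3.** *$\Sigma\to ee^{\mathsf T}$.* Write points as $(Y,t)$ with $Y\in\mathbb R^3$. After linear maps tending to the identity, and rescaling of $d$ and $\Sigma$, we may assume that $d=e$ and

$$G=(t\kappa+S^{1/2}g,\ t).$$

Here $t\in\mathbb R$ and $g\in\mathbb R^3$ are independent standard Gaussians, $\kappa\to0$, and $0<\sigma^2:=\|S\|\to0$. The generators of the cones still converge to their values at $\varepsilon=0$. For a fixed vector $h=(\beta,1)$,

$$\Sigma h=(1+\langle\beta,\kappa\rangle)(\kappa,1)+(S\beta,0),\qquad \Phi_K(\Sigma h)=\langle h,m(K)\rangle. \tag{11}$$

It suffices to find a floor or ceiling cone $K$, a vector $h$ and a vector $u_0\in T_K$ such that

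(i) $\Sigma h$ is a positive multiple of $(-ru,1)$, where $r>0$ and $u\to u_0$;

(ii) $\langle h,m(K)\rangle>0$ eventually.

Indeed, for a small fixed $\delta>0$ we eventually have $(\delta u,1)\in K$. The vector $e$ is a positive combination of $(\delta u,1)$ and $\Sigma h$. So (3), (11) and (ii) give $\Phi_K(e)>0$, contrary to (7).

Suppose first that $\|\kappa\|/\sigma^2\to\infty$. Let $u_0=\lim(-\kappa/\|\kappa\|)$, and choose $K$ by Lemma 2(b). Choose $h$ to have positive inner product with the limiting generators of $K$. Since the limiting cone contains $e$, we can scale $h$ to the form $(\beta,1)$. Then (ii) holds, and (11) gives (i).

Otherwise we may assume that $\kappa/\sigma^2\to\kappa_0$ and $S/\sigma^2\to S_0$. Take a unit vector $u_1$ with $S_0u_1=u_1$, and choose $K$ with $u_1\in T_K$. Fix $R>0$ so large that $u_0=Ru_1-\kappa_0\in T_K$, and put $h=(-Ru_1,1)$. Again (11) gives (i). For (ii), substitute $t=\sigma\tau$ to obtain

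$$\frac{\sqrt{2\pi}}{\sigma^{2}}\langle h,m(K)\rangle=\mathbb E\int_{\mathbb R}\langle h,Z\rangle\,\mathbf 1_K(Z)\,e^{-\sigma^2\tau^2/2}\,d\tau, \tag{12}$$

where $Z=(Y,\tau)$ and $Y=\tau\kappa+\sigma^{-1}S^{1/2}g$.

On $K$ we have $\tau\ge-k\|Y\|$ for a constant $k$, because the limiting cone does not contain $-e$. Where $\langle h,Z\rangle<0$ we have $\tau<R\|Y\|$. Moreover $\|Y\|\le|\tau|\|\kappa\|+\|g\|$ and $\kappa\to0$. So wherever the integrand in (12) is negative, both $|\tau|$ and $|\langle h,Z\rangle|$ are $O(\|g\|)$. The negative part of (12) is therefore bounded.

By Fatou's lemma, the lower limit of the positive part is at least

$$\mathbb E\int_{\mathbb R}\langle h,Z_0\rangle^+\,\mathbf 1_{\operatorname{int}K_0}(Z_0)\,d\tau,\qquad Z_0=(S_0^{1/2}g,\tau),$$

where $K_0$ is the limiting cone. Since $u_1$ lies in the range of $S_0$, the event $S_0^{1/2}g\in T_K$ has positive probability. On this event $Z_0\in\operatorname{int}K_0$ for all large $\tau$, so the integral is infinite. This proves (ii) and settles $n=4$.

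For $n>4$, embed the example in the first four coordinates and add the columns $A_i=e_i$, $B_i=-e_i$ for $i>4$. The result is nondegenerate and is not a Q-matrix. To verify (1), let $\Sigma$ and $d=(d',d'')\neq0$ be given, with $d'\in\mathbb R^4$. If $d'=0$, then $d$ is covered and (3) applies. If $d'\ne0$, apply the case $n=4$ to the first four coordinates of $G$. This gives a cone $K$ with $\Phi_{K\times\mathbb R^{n-4}}(d)=\Phi_K(d')>0$. The left side is a sum over $2^{n-4}$ complementary cones, so one of its terms is positive. $\square$

## Appendix: Verification of the example.

Here we prove Lemma 2. The map $J(x,y,z,t)=(-x,-y,z,t)$ interchanges $A_1$ and $B_1$, $A_2$ and $A_3$, $B_2$ and $B_3$, and $A_4$ and $B_4$. It therefore permutes the complementary cones, and also the blocks. Put $a=-A_1$ and $b=-B_1$.

We use two projections to the plane. The first, $(y,z)$, annihilates $A_2$ and $A_3$. The second, $(x,z-\varepsilon t)$, annihilates $B_2$ and $B_3$. The other columns have these images:

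| | $A_1$ | $B_1$ | $A_4$ | $B_4$ |
|---|---|---|---|---|
| floor: $(y,z)$ | $(-33,-1)$ | $(33,-1)$ | $(36,1)$ | $(-36,1)$ |
| ceiling: $(x,z-\varepsilon t)$ | $(-9,-1+10\varepsilon)$ | $(9,-1+10\varepsilon)$ | $(3,1)$ | $(-3,1)$ |

In the first row, $-A_1$ and $-B_1$ lie on distinct rays inside the open wedge spanned by $A_4,B_4$. In the second row, for small $\varepsilon$, $-A_4$ and $-B_4$ lie on distinct rays inside the open wedge spanned by $A_1,B_1$. Hence the floor and ceiling matrices are nonsingular. Each two-cone block consists of cones on opposite sides of their common facet, and projects onto the complement of the corresponding open wedge.

*Proof of (b).* By the table, the cones $T_K$ of the floor cover $\{36z<|y|\}$, and those of the ceiling cover $\{9z>-|x|\}$. Only $0$ lies in neither set.

*Proof of (c).* At $\varepsilon=0$ the form $-11x+3y-50z+4t$ takes the values $10,10,7,1,25$ on $A_1,B_1,B_2,B_3,A_4$. It remains positive on these columns for small $\varepsilon$. The other assertions can be read from the second row of the table.

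*Proof of (d).* By the symmetry $J$ we may assume that $x=9z$.

If $z=0$, then scaling and the map $-J$ reduce us to $v=(0,1,0,t)$ with $t\le0$. Now

$$69v=B_1+A_4+(-12,0,0,69t+10),$$

and the last vector is not in $\operatorname{pos}\{A_2,A_3\}$. So $U=\operatorname{pos}[B_1,A_2,A_3,A_4]$ has the required properties.

If $z\ne0$, scale so that $v=(9,y,1,t)$. Then

$$v=\tfrac12B_1+\tfrac32A_4+(0,y-\tfrac{141}2,0,t+5)=2B_1+3B_4+(0,y+42,0,t+20).$$

If $v$ lies outside one of the two ceiling cones with generator $B_1$, that cone will do. Otherwise

$$t\ge\tfrac{131}2-y,\qquad t\ge y+22,\qquad\text{and so}\quad t>43. \tag{13}$$

In this situation we use $-v$. In each of the following cases, the sign condition on the side facets is visible in the first row of the table, and we check that $-v\notin U$.

1. If $y>33$, take $U=\operatorname{pos}[A_1,A_2,A_3,B_4]$. The form $t-x-z$ is nonnegative on $U$ and negative at $-v$.
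2. If $y<-33$, take $U=\operatorname{pos}[B_1,A_2,A_3,A_4]$ and argue in the same way with $t+x-z$.
3. If $|y|\le33$, let $U$ be the union of the floor cones with generator $A_1$. With $\lambda=(33-y)/3\in[0,22]$,
$$-v=(1+\lambda)A_1+\lambda A_4+(6\lambda,0,0,10+10\lambda-t).$$
So $-v\in U$ would require $t\le10+4\lambda$. But (13) gives $t\ge\frac{65}2+3\lambda>10+4\lambda$.

*Proof of (a).* First let $\varepsilon=0$. The map $(z,\,t-x+y)$ annihilates $A_2$ and $B_3$. It sends $A_4,B_4,a,b,e$ to

$$(1,33),\quad(1,-33),\quad(1,34),\quad(1,-14),\quad(0,1).$$

Hence the four matrices containing $A_2,B_3$ are nonsingular. A representation of $e$ in one of their cones would have to use $A_4$ and $B_1$ with equal positive coefficients, which would make its $x$-coordinate positive. So none of these cones contains $e$. By $J$, the same holds for the four containing $B_2,A_3$. In particular, (6) is nondegenerate for small $\varepsilon\ge 0$.

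For small $\varepsilon>0$, the vector $(0,0,\varepsilon/2,1)$ avoids these eight cones by continuity. Its two projections lie in the open wedges described above, so it avoids the floor and ceiling cones too. Thus (6) is not a Q-matrix.

To locate all the uncovered vectors we use visibility, in the manner of [7]. Let $\Gamma$ be the union of the eight cones $\operatorname{pos}\{C_2,C_3,C_4\}$. If $q$ is uncovered, then the half-open segments $[q,a)$ and $[q,b)$ miss $\Gamma$. Put

$$N=A_4+\frac{72}{1-36\varepsilon}B_3,\qquad D=(-3\varepsilon,0,0,1),\qquad \Omega_\varepsilon=\operatorname{pos}\{D,A_2,A_4,N\}.$$

The vector $N$ lies in the hyperplane $y+36z=0$, which is spanned by $A_2,A_3,B_4$. At $\varepsilon=0$ the four generators of $\Omega_\varepsilon$ are independent, and

$$N=39A_2+33A_3+B_4,\qquad a=D+6A_2+\tfrac{23}{24}A_4+\tfrac1{24}N .$$

So for small $\varepsilon$ we have $N\in\operatorname{pos}\{A_2,A_3,B_4\}$ and $a\in\operatorname{int}\Omega_\varepsilon$. Also $D\in\operatorname{pos}\{A_2,A_3\}$. Hence the three facets of $\Omega_\varepsilon$ containing $A_2$ lie in $\Gamma$. For the fourth facet, note that

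$$D=-\varepsilon A_4+(\tfrac12+18\varepsilon)B_2+(\tfrac12-18\varepsilon)B_3 .$$

Thus a point $\alpha D+\beta A_4+\gamma N$ of that facet lies in $\Gamma$ unless $\beta+\gamma<\varepsilon\alpha$. Consequently, as $\varepsilon\to0$, every limit of points of $\partial\Omega_\varepsilon\setminus\Gamma$ lies on the ray $\mathbb R_+e$.

Now let uncovered unit vectors $q$ tend to $q_0$ as $\varepsilon\to0$, and suppose that $q_0\notin\Omega_0$. Then $[q,a)$ eventually meets $\partial\Omega_\varepsilon\setminus\Gamma$. In the limit, the segment $[q_0,a]$ meets $\mathbb R_+e$, and it does so at neither endpoint. Hence $q_0=\lambda e-\mu a$ with $\mu>0$, so $q_0$ has $x<0$ and $z<0$.

Since $z\ge0$ on $J\Omega_0$, we also have $q_0\notin J\Omega_0$. The same argument with $b$ in place of $a$ shows that $q_0$ has $x>0$, a contradiction. So $q_0\in\Omega_0$, and by symmetry $q_0\in J\Omega_0$. Finally, $x>0$ on $\Omega_0\setminus\mathbb R_+e$, whereas $x\le0$ on $J\Omega_0$. Therefore $q_0=e$. $\square$

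## REFERENCES

1. Cottle, R. W., J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

2. Cottle, R. W. and R. von Randow: "On Q-matrices, centroids and simplotopes," Technical Report 79-10, Department of Operations Research, Stanford University, June 1979.

3. Cottle, R. W., R. von Randow and R. E. Stone: "On spherically convex sets and Q-matrices," *Linear Algebra and Its Applications* 41 (1981), pp. 73–80.

4. De Loera, J. A. and W. D. Morris, Jr.: "Q-matrix recognition via secondary and universal polytopes," *Mathematical Programming* 85 (1999), pp. 259–276.

5. Fredricksen, J. T., L. T. Watson and K. G. Murty: "A finite characterization of K-matrices in dimensions less than four," *Mathematical Programming* 35 (1986), pp. 17–31.

6. Ghorbal, K. and C. Kozaily: "On covering Euclidean space with Q-arrangements of cones," arXiv:2203.12333.

7. Kelly, L. M. and L. T. Watson: "Q-matrices and spherical geometry," *Linear Algebra and Its Applications* 25 (1979), pp. 175–189.

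8. Morris, W. D., Jr.: "Counterexamples to Q-matrix conjectures," *Linear Algebra and Its Applications* 111 (1988), pp. 135–145.

9. Naiman, D. Q. and R. E. Stone: "A homological characterization of Q-matrices," *Mathematics of Operations Research* 23 (1998), pp. 463–478.
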